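# Zero sets of maximal monotone mappings with $J^{-1}A$ accretive, and nonexpansive metric projections in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real separable $L_p$ space, $1<p<\infty$, $p\ne2$, with normalized duality mapping $J$. A recent Mann-type algorithm finds a zero of a bounded maximal monotone mapping $A:E\to E^*$ when $J^{-1}A$ is accretive. We determine all nonempty sets that occur as $A^{-1}(0)$ under this hypothesis. They are the closed convex sets with nonexpansive metric projection. We prove that these are exactly the *chamfered intervals*: order intervals from which corners are cut by inequalities in two coordinates, subject to an explicit non-overlapping condition. Each coordinate is tied to at most two others, and the projection is given by a pointwise rule. This extends the description of bicontractive projections by Byrne–Sullivan and Bernau–Lacey from subspaces to arbitrary closed convex sets. When the measure is nonatomic, a nonempty compact zero set must be a single point.

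*2020 Mathematics Subject Classification.* 47H05, 47H06, 47H09, 46E30, 41A65.

*Key words and phrases.* Maximal monotone operator, accretive operator, metric projection, bicontractive projection.

## 1. Introduction

In a real Hilbert space, a mapping $A$ is monotone when $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. This notion has two counterparts in a real Banach space $E$. A mapping $A:E\to E^*$ is *monotone* when the same inequality holds for the duality pairing, and *maximal monotone* when, in addition, its graph has no proper monotone extension. A mapping $T:E\to E$ is *accretive* when
$$\|x-y\|\le\|x-y+s(Tx-Ty)\|\qquad(x,y\in E,\ s>0).\tag{1.1}$$
Camara, Sene and Djitte imposed both conditions at once.

**Theorem CSD** ([7, Theorem 3.2]). *Let $E$ be uniformly smooth and uniformly convex, with moduli of power type. Let $A:E\to E^*$ be bounded and maximal monotone, with $A^{-1}(0)\ne\emptyset$ and $J^{-1}A$ accretive. Given $x_1\in E$, for suitable sequences $\{\lambda_n\}$ and $\{\theta_n\}$ the iteration*
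$$x_{n+1}=(1-\lambda_n\theta_n)x_n-\lambda_nJ^{-1}(Ax_n)\tag{1.2}$$
*converges strongly to a zero of $A$.*

In a Hilbert space the accretivity hypothesis is automatic, and every nonempty closed convex set is the zero set of such a mapping. We ask what happens in the spaces for which (1.2) was designed.

**Question.** *Which subsets of $L_p$ are the zero set of a maximal monotone mapping $A$ with $J^{-1}A$ accretive?*

Resolvents of monotone mappings converge to the metric projection onto the zero set. Resolvents of accretive mappings converge to a nonexpansive retraction (Reich [14]). Here the two resolvents coincide, and the question becomes that of finding all convex sets with nonexpansive metric projection (Lemma 3.3).

Phelps [12] showed that, in dimension at least three, only inner product spaces have this property for every convex set. De Figueiredo and Karlovitz [9] obtained the same conclusion from the radial projection onto the ball. The closest earlier result in $L_p$ settles the linear case.

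**Theorem BL** (Byrne and Sullivan [6], Bernau and Lacey [4]). *Let $Q$ be a linear projection on $L_p$, $1<p<\infty$, with $\|Q\|\le1$ and $\|I-Q\|\le1$. Then $2Q-I$ is an isometry.*

Such a $Q$ is the metric projection onto its range. The linear theory is surveyed in [13], and subspaces of $\ell_p^n$ with linear metric projection are treated in [2]. The larger class of nonexpansive retracts of $\ell_p^n$ and $\ell_p$ was studied by Westphal [16] and by Davis and Enflo [8], where inequalities in two coordinates already appear. We know of no earlier classification of the convex sets with nonexpansive metric projection, even in $\ell_p^n$.

Theorem 3.4 below gives this classification in every real separable $L_p$ space with $1<p<\infty$, $p\ne2$. In $\ell_p^n$ it reads as follows. Start from a box, possibly unbounded or degenerate, and cut off corners by inequalities $\pm x_i\pm x_k\le c$. Each cut can take effect only for certain values of $x_i$. The condition is that no value of $x_i$ is used by cuts with two different indices $k$. Section 4 contains applications, including a family of sets with a sharp threshold.

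## 2. Preliminaries

Except in Theorem 2.3 and Lemma 3.3, $E$ is the real space $L_p(\mu)$, where $1<p<\infty$, $p\ne2$, and $\mu$ is a $\sigma$-finite measure on a standard Borel space $\Omega$. Every separable $L_p$ space is isometric to one of these. Subsets of $\Omega$ and functions on it are Borel, and relations between functions hold almost everywhere.

Put $j(t)=|t|^{p-2}t$. Then $j$ is a homeomorphism of $E$ onto $E^*=L_{p'}(\mu)$, and its inverse is the corresponding map for $p'$. The metric projection onto a nonempty closed convex set $C$ is characterized by
$$z=P_Cx\iff z\in C\ \text{ and }\ \int j(x-z)(u-z)\le0\quad(u\in C).\tag{2.3}$$
By uniform convexity, every sequence in $C$ that minimizes the distance to $x$ converges to $P_Cx$.

We call a nonempty closed convex set $C$ *admissible* if $P_C$ is nonexpansive. Translations, dilations, surjective linear isometries and finite $\ell_p$-products preserve admissibility.

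**Lemma 2.1** (cf. Bruck [5]). *For a nonempty closed convex set $C$, the following are equivalent:*

(a) *$C$ is admissible;*

(b) *$\|P_Cx-u\|\le\|x-u\|$ for all $x\in E$, $u\in C$;*

(c) *$\int(x-P_Cx)\,j(u-P_Cx)\le0$ for all $x\in E$, $u\in C$.*

*Proof.* Clearly (a) implies (b). Let $z=P_Cx$. Since $P_C(z+t(x-z))=z$ for $t\ge0$, (b) gives $\|z-u\|^p\le\|z-u+t(x-z)\|^p$. Differentiation at $t=0$ gives (c). Finally, let $z'=P_Cx'$. Adding (c) for $(x,z')$ and for $(x',z)$ gives $\|z-z'\|^p\le\int(x-x')j(z-z')$, and Hölder's inequality gives (a). □

**Lemma 2.2.** *The closure of an increasing union of admissible sets $C_n$ is admissible. In particular, if $C$ is admissible and $z\in C$, then the tangent cone $T_C(z)=\overline{\bigcup_n n(C-z)}$ is admissible.*

*Proof.* The points $P_{C_n}x$ form a minimizing sequence for the distance from $x$ to the closure of the union. So the projection onto that set is a pointwise limit of nonexpansive maps. □

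Besides Theorem BL, we use three classical results.

**Theorem 2.1** (Andô [1]; see also [3]). *Let $L$ be the range of a linear projection of norm one on $E$. There are $k_0\in L$ and a $\sigma$-algebra $\Sigma_0$ of measurable subsets of $\{k_0\neq0\}$ such that $L=\{k_0\phi\in E:\phi\text{ is }\Sigma_0\text{-measurable}\}$.*

**Theorem 2.2** (Banach–Lamperti [11]). *A linear isometry $U$ of $E$ with $U^2=I$ has the form $Ux=h\,(x\circ\sigma)$. Here $\sigma$ is an involution of $\Omega$ preserving null sets, $|h|^p=d(\mu\circ\sigma)/d\mu$, and $h\,(h\circ\sigma)=1$.*

**Theorem 2.3** (see Rockafellar [15]). *If $E$ is uniformly convex and uniformly smooth and $A$ is maximal monotone, then $J+tA$ is onto $E^*$ for every $t>0$.*

We now define the sets that appear in the classification. A *flip* is an involution $\sigma$ of a set $S\subset\Omega$ that has no fixed point and preserves null sets. Its *weight* is $\rho=(d(\mu\circ\sigma)/d\mu)^{1/p}$, which equals $1$ in $\ell_p$. We have $\rho\,(\rho\circ\sigma)=1$ and
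$$\int_S|x|^p=\frac12\int_S\big(|x|^p+|\rho\,(x\circ\sigma)|^p\big).\tag{2.4}$$

A *cut* consists of a flip $(S,\sigma)$, a function $\varepsilon:S\to\{-1,1\}$, and a function $c:S\to\mathbb R$ with $c=\rho\,(c\circ\sigma)$. A function $x$ *satisfies* the cut if
$$\varepsilon x+\rho\,\big((\varepsilon x)\circ\sigma\big)\le c\quad\text{on }S.\tag{2.5}$$
The inequalities at $\omega$ and at $\sigma\omega$ are equivalent. A cut is *valid* on $C$ if every element of $C$ satisfies it.

Let $a:\Omega\to[-\infty,\infty)$ and $b:\Omega\to(-\infty,\infty]$ satisfy $a\le b$, and put $[a,b]=\{x\in E:a\le x\le b\}$. For a given cut, define on $S$
$$a_\varepsilon=\min(\varepsilon a,\varepsilon b),\qquad b_\varepsilon=\max(\varepsilon a,\varepsilon b),\qquad \beta=c-\rho\,(b_\varepsilon\circ\sigma).$$
The *zone* of the cut at $\omega\in S$ is
$$Z(\omega)=\{t\in\mathbb R:\varepsilon(\omega)t>\beta(\omega)\}.$$
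It is an open half-line or all of $\mathbb R$, and it has the following property:
$$\text{if }x(\omega)\notin Z(\omega)\text{ and }a(\sigma\omega)\le x(\sigma\omega)\le b(\sigma\omega),\text{ then (2.5) holds at }\omega.\tag{2.6}$$

**Definition 2.1.** A cut is a *chamfer* of $[a,b]$ if $a_\varepsilon\le\beta<b_\varepsilon$ on $S$. Two chamfers are *compatible* if
$$Z_1(\omega)\cap Z_2(\omega)=\emptyset\quad\text{for almost every }\omega\in S_1\cap S_2\text{ with }\sigma_1\omega\ne\sigma_2\omega.$$
A *chamfered interval* is a nonempty set consisting of all $x\in[a,b]$ that satisfy a given countable, possibly empty, family of pairwise compatible chamfers of $[a,b]$. The *partners* of $\omega$ are the points $\sigma_n\omega$ given by the flips of this family.

Geometrically, a chamfer removes a corner from the rectangle of values of $(x(\omega),x(\sigma\omega))$ without reducing the range of either coordinate. Three half-lines cannot be pairwise disjoint, so almost every point has at most two partners.

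## 3. Main results

We first reduce the question to one about metric projections. The resolvent argument is classical.

**Lemma 3.3.** *Let $E$ be uniformly convex and uniformly smooth, and let $C\subset E$ be nonempty. Then $C=A^{-1}(0)$ for some maximal monotone $A:E\to E^*$ with $J^{-1}A$ accretive if and only if $C$ is closed and convex and $P_C$ is nonexpansive. In that case $A$ can be chosen bounded and continuous.*

*Proof.* Let $A$ be given. By maximality, $C$ is closed and convex. For $x\in E$ and $t>0$, Theorem 2.3 applied to $A(x+\cdot)$ gives $y_t=y_t(x)$ with $J(y_t-x)+tAy_t=0$. Equivalently, $y_t+tJ^{-1}Ay_t=x$. By (1.1), $x\mapsto y_t(x)$ is nonexpansive.

Monotonicity gives $\langle J(x-y_t),y_t-u\rangle\ge0$ for $u\in C$, so $\|x-y_t\|\le\operatorname{dist}(x,C)$. Hence $Ay_t\to0$ as $t\to\infty$. By maximality, every weak cluster point of $y_t$ lies in $C$, and it therefore equals $P_Cx$. Thus $y_t\rightharpoonup P_Cx$, and $P_C$ is nonexpansive.

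Conversely, put $A=J(I-P_C)$. This is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,C)^2$. It is bounded, continuous and maximal monotone, and its zero set is $C$. Since $P_C$ is nonexpansive, $J^{-1}A=I-P_C$ satisfies (1.1). □

The next lemma attaches a reflection to every admissible cone. The device of differentiating $j$ is borrowed from the linear theory [3].

**Lemma 3.4.** *Let $K$ be an admissible cone with vertex $0$, and let $K'=\{v:P_Kv=0\}$. There is a linear isometric involution $Ux=h\,(x\circ\sigma)$ of $E$ such that:*

(i) *$K\cap(-K)=\{k:Uk=k\}$;*

(ii) *$Uv=-v$ for all $v\in K'$;*

(iii) *$v\,(w-Uw)\le0$ on $\{\omega:\sigma\omega\ne\omega\}$ for all $v\in K'$, $w\in K$.*

*Proof.* **Step 1: polarity.** We claim that
$$\begin{aligned}
v\in K'&\iff\textstyle\int j(v)w\le0\ \ (w\in K)&&\iff\textstyle\int v\,j(w)\le0\ \ (w\in K),\\
w\in K&\iff\textstyle\int j(v)w\le0\ \ (v\in K')&&\iff\textstyle\int v\,j(w)\le0\ \ (v\in K').
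\end{aligned}\tag{3.7}$$
For $v\in K'$ and $w\in K$, both inequalities hold by (2.3) and Lemma 2.1(c).

For the converses, write any $x\in E$ as $k+v$ with $k=P_Kx$. Testing (2.3) and Lemma 2.1(c) with $u=0$ and $u\in k+K$ gives
$$v\in K',\qquad\int j(v)k=\int v\,j(k)=0.$$
Since $j$ is strictly increasing, $k\ne0$ implies $\int j(x)k>0$ and $\int x\,j(k)>0$. Likewise, $v\ne0$ implies $\int j(v)x>0$ and $\int v\,j(x)>0$. This proves (3.7).

The rest of the proof uses only (3.7), which in particular makes $K$ and $K'$ closed convex cones. These relations also hold for the pair $j(K),j(K')$ in $L_{p'}$. If $U$ satisfies (i)–(iii) for that pair, then the linear map $j^{-1}Uj:x\mapsto j^{-1}(h)(x\circ\sigma)$ does so for $K,K'$. We may therefore assume $p>2$.

**Step 2: the reflection.** Put $L=K\cap(-K)$ and $N=\overline{K'-K'}$. By (3.7), $j(L)=N^\perp$. Hence $\|k\|\le\|k+v\|$ for $k\in L$ and $v\in N$, so the sum $L+N$ is direct and closed. A functional annihilating this sum has the form $j(k)$ with $k\in L$ and $\int j(k)k=0$, so it is zero. Thus $E=L\oplus N$, and the projection $Q$ onto $L$ along $N$ is contractive.

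We show that $I-Q$ is contractive too. We may assume $L\ne\{0\}$, and we take $k_0$ and $\Sigma_0$ from Theorem 2.1. For $v,v'\in K'$ and $t\ge0$, (3.7) gives $\int j(v+tv')k_0=0$. Since $p>2$, we may differentiate at $t=0$, and we obtain
$$|v|^{p-2}k_0\in N^\perp=j(L).$$
Consequently $|v/k_0|$ is $\Sigma_0$-measurable on $\{k_0\ne0\}$ for every $v\in K'$. The identity
$$|v-v'|^2=2|v|^2+2|v'|^2-|v+v'|^2$$
extends this to every $v\in K'-K'$. For such $v$ and for $k=k_0\phi\in L$,
$$|v|^{p-2}k=j\big(k_0\,j^{-1}(|v/k_0|^{p-2}\phi)\big)\in j(L)=N^\perp.$$
Pairing with $v$ gives $\int j(v)k=0$. By continuity this holds for all $v\in N$, and so $\|v\|\le\|k+v\|$.

By Theorem BL, $U=2Q-I$ is an isometric involution. It satisfies (i) and (ii), and Theorem 2.2 gives its form.

**Step 3: the pointwise inequality.** Let $v\in K'$, $w\in K$ and $k\in L$. For $t>0$ we have $\int v\,j(k+tw)\le0=\int v\,j(k)$. Hence $\int|k|^{p-2}vw\le0$. By a change of variables, this integral is unchanged when $k,v,w$ are replaced by $Uk=k$, $Uv=-v$, $Uw$. Therefore
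$$\int|k|^{p-2}\,v\,(w-Uw)\le0.\tag{3.8}$$
Both $v$ and $w-Uw$ satisfy $f=-h\,(f\circ\sigma)$. So the set
$$B=\{\sigma\omega\ne\omega\}\cap\{v(w-Uw)>0\}$$
is $\sigma$-invariant. Write it as a disjoint union $B_0\cup\sigma B_0$. Take $f\in E$ positive on $B_0$ and zero elsewhere. Then $k=f+Uf$ belongs to $L$ and is nonzero exactly on $B$. Now (3.8) gives $\mu(B)=0$. □

Given an admissible set $C$, fix a dense sequence $\{u_n\}$ in $C$ whose representatives are closed under rational convex combinations. Put $\inf C=\inf_nu_n$ and $\sup C=\sup_nu_n$. Up to null sets, these functions do not depend on the sequence.

**Lemma 3.5.** *An admissible set $C$ consists of all $x\in[\inf C,\sup C]$ that satisfy every cut valid on $C$. Countably many of these cuts suffice.*

*Proof.* Let $x$ satisfy these conditions. Put $z=P_Cx$, $v=x-z$ and $K=T_C(z)$. Then $v\in K'$ by (2.3). Suppose that $v\ne0$.

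Since $\inf C\le x\le\sup C$, there is $u\in C$ such that $B=\{v(u-z)>0\}$ has positive measure. Put $y=v1_B$. Then $\int j(y)(u-z)>0$, so $k=P_Ky$ is nonzero. Put $g=y-k$.

The admissible cone $K_1=T_K(k)$ contains $K$ and $\pm k$, and $g\in K_1'$. Let $U$ be given by Lemma 3.4 for $K_1$. Then $Uk=k$ and $Ug=-g$, so
$$k=\tfrac12(y+Uy),\qquad g=\tfrac12(y-Uy).$$
On the $\sigma$-invariant set $S=\{\sigma\omega\ne\omega\}\cap\{g\ne0\}$, put $\varepsilon=\operatorname{sgn}g$ and $\rho=|h|$. From $g=-h\,(g\circ\sigma)$ we get
$$\varepsilon\,(w-Uw)=\varepsilon w+\rho\,\big((\varepsilon w)\circ\sigma\big)\quad\text{on }S\qquad(w\in E).$$
Thus the inequality $\varepsilon(w-Uw)\le\varepsilon(z-Uz)$ on $S$ is a cut. It is valid on $C$ by Lemma 3.4(iii), because $C-z\subset K_1$. So $x$ satisfies it, which means that
$$g\,(v-Uv)\le0\quad\text{on }S.\tag{3.9}$$

We claim that $vk>0$ wherever $k\ne0$. At a point outside $S$, either $g=0$, or the point is fixed by $\sigma$ and $h=\pm1$. In both cases $k$ equals $v$ or $0$ there.

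Now consider a pair $\{\omega,\sigma\omega\}\subset S$. If neither point were in $B$, then $g(\omega)=0$, which is excluded. If both were in $B$, then $v-Uv=2g$ at $\omega$, contrary to (3.9). So we may assume $\omega\in B$ and $\sigma\omega\notin B$. Then
$$k(\omega)=g(\omega)=\frac{v(\omega)}2,\qquad k(\sigma\omega)=\frac{v(\omega)}{2h(\omega)},$$
and (3.9) gives $h(\omega)v(\omega)v(\sigma\omega)\ge v(\omega)^2>0$. Hence $vk>0$ at both points, and the claim follows.

The claim gives $\int j(v)k>0$, which contradicts $v\in K'$ and $k\in K$. So $x\in C$. Finally, each cut defines a closed subset of the separable space $E$, so countably many suffice by Lindelöf's theorem. □

To compare different cuts, we pass to three coordinates at a time.

**Lemma 3.6.** *Let $C$ be admissible. Let $\sigma_1,\sigma_2$ be flips whose domains contain a set $G$ of finite measure, with $G,\sigma_1G,\sigma_2G$ pairwise disjoint. On $G$ put*
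$$\Pi u=\big(u,\ \rho_1(u\circ\sigma_1),\ \rho_2(u\circ\sigma_2)\big),\qquad D(\omega)=\overline{\{\Pi u_n(\omega):n\ge1\}}.$$
*Then $D(\omega)$ is admissible in $\ell_p^3$ for almost every $\omega\in G$.*

*Proof.* **Step 1.** For $B\subset\Omega$, let $C_B$ be the closure of $\{u|_B:u\in C\}$ in $L_p(B)$. We show that $C_B$ is admissible. Fix $x\in L_p(B)$ and $u\in C$. For $\delta>0$, let $z_\delta$ minimize
$$\int_B|x-z|^p+\delta^{p-1}\int_{\Omega\setminus B}|u-z|^p$$
over $z\in C$. Put $v=(x-z_\delta)1_B+\delta(u-z_\delta)1_{\Omega\setminus B}$. The first-order condition and (2.3) give $P_C(z_\delta+v)=z_\delta$. Hence $\int v\,j(u-z_\delta)\le0$ by Lemma 2.1. The integrand is nonnegative outside $B$, so
$$\int_B(x-z_\delta)\,j(u-z_\delta)\le0.$$
As $\delta\to0$, the distance from $x$ to $z_\delta|_B$ tends to $\operatorname{dist}(x,C_B)$, so $z_\delta|_B\to P_{C_B}x$. Passing to the limit and using density, we obtain Lemma 2.1(c) for $C_B$.

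**Step 2.** Take successively finer finite partitions $\mathcal G_m$ of $G$ that generate its Borel sets. Let $C_m$ consist of the $f\in L_p(G;\ell_p^3)$ such that, for each $F\in\mathcal G_m$, the restriction $f|_F$ lies in the closure of $\{\Pi u|_F:u\in C\}$. This set is linearly isometric to the $\ell_p$-product of the sets $C_{F\cup\sigma_1F\cup\sigma_2F}$, so it is admissible.

The sets $C_m$ increase and are contained in the closed convex set
$$\widehat D=\{f\in L_p(G;\ell_p^3):f(\omega)\in D(\omega)\text{ a.e.}\}.$$
Their union is dense in $\widehat D$, by a standard argument (cf. [10]). Indeed, any $f\in\widehat D$ is uniformly approximated by $\omega\mapsto\Pi u_{n(\omega)}(\omega)$ with $n(\cdot)$ measurable. At a small cost in norm, we may make $n(\cdot)$ take finitely many values and then replace its level sets by unions of cells of some $\mathcal G_m$. By Lemma 2.2, $\widehat D$ is admissible.

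The projection onto $\widehat D$ acts pointwise. Apply it to $s1_F$ and $s'1_F$, where $s,s'\in\mathbb Q^3$ and $F\subset G$ is arbitrary. This gives
$$\int_F\|P_{D(\omega)}s-P_{D(\omega)}s'\|^p\,d\mu(\omega)\le\mu(F)\|s-s'\|^p.$$
So, for almost every $\omega$, the continuous map $P_{D(\omega)}$ is nonexpansive on $\mathbb Q^3$, and hence on $\ell_p^3$. □

**Lemma 3.7.** *Let $D\subset\ell_p^3$ be admissible, with coordinates $(t,y_1,y_2)$. Let $T$ be a nonempty open interval over which the slices $D_t$ are nonempty, and put $\psi_i(t)=\sup_{D_t}y_i$. Then it is impossible that $\psi_i(t)<\sup_Dy_i$ for all $t\in T$ and both $i=1,2$.*

*Proof.* Suppose that these strict inequalities hold. By Lemma 3.5, $D$ is a polyhedron defined by inequalities with normals $\pm e_i$ and $\pm e_i\pm e_k$. So each $\psi_i$ is concave and piecewise affine, and the suprema defining it are attained. A local maximum of a concave function is global, so $\psi_i$ is constant on no open subinterval of $T$. After shrinking $T$, both $\psi_i$ are affine with nonzero slope.

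Let $\chi(t)$ be the largest number such that $\xi(t)=(t,\psi_1(t),\chi(t))\in D$. Some defining inequality in which $y_2$ has coefficient $1$ is an equality at $\xi(t)$.

If the coefficient of $y_1$ in that inequality is $0$ or $-1$, then $y_2\le\chi(t)$ throughout $D_t$, so $\chi(t)=\psi_2(t)$. Otherwise $\chi(t)=\gamma-\psi_1(t)$, where $\gamma=\sup_D(y_1+y_2)$. As $\chi$ never exceeds either value,
$$\chi=\min(\psi_2,\gamma-\psi_1).$$
After shrinking $T$ again, $\xi$ is affine and its direction $\dot\xi$ has three nonzero coordinates.

Fix $t\in T$ and let $K=T_D(\xi(t))$. Since $D$ is a polyhedron, $K\cap(-K)$ consists of the vectors $w$ with $\xi(t)\pm\delta w\in D$ for small $\delta>0$. It contains $\dot\xi$. It contains no nonzero vector with first coordinate $0$, because $\xi(t)$ is an extreme point of its slice. Hence $K\cap(-K)=\mathbb R\dot\xi$.

By Lemma 3.4(i), this line is the fixed space of a signed permutation $U$ with $U^2=I$. Such a space is spanned by the vectors $e_i+Ue_i$, each of which has at most two nonzero coordinates. This is a contradiction. □

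For the converse we need a planar fact. An *octagon* is a nonempty set $\{s\in\mathbb R^2:\langle r,s\rangle\le c_r\text{ for all }r\}$, where $r$ runs through the eight vectors $\pm e_1,\pm e_2,\pm e_1\pm e_2$ and $c_r\in(-\infty,\infty]$.

**Lemma 3.8.** *Every octagon $D$ is admissible in $\ell_p^2$, and its metric projection is the Euclidean one.*

*Proof.* For $z\in D$, the normal cone $N$ is generated by those $r$ with $\langle r,z\rangle=c_r$. The eight directions divide $\mathbb R^2\setminus\{0\}$ into eight rays and eight open sectors. The map $j$ sends each of these onto itself, and $N\setminus\{0\}$ is a union of some of them. So $j(x-z)\in N$ if and only if $x-z\in N$. By (2.3), the two projections agree.

If $z=P_Dx$, then $x-z$ is a nonnegative combination of these vectors $r$. For $u\in D$ we have $\langle r,u-z\rangle\le0$. Since $j$ is odd and increasing, $\langle r,j(u-z)\rangle\le0$ as well. This gives Lemma 2.1(c). □

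**Theorem 3.4.** *Let $E$ be the real space $L_p(\mu)$, where $1<p<\infty$, $p\ne2$, and $\mu$ is a $\sigma$-finite measure on a standard Borel space. For a nonempty set $C\subset E$, the following are equivalent:*

(i) *$C=A^{-1}(0)$ for some maximal monotone $A:E\to E^*$ with $J^{-1}A$ accretive;*

(ii) *$C$ is closed and convex, and $P_C$ is nonexpansive;*

(iii) *$C$ is a chamfered interval.*

*If these conditions hold, then $A$ can be chosen bounded and continuous, and any two chamfers of $[\inf C,\sup C]$ that are valid on $C$ are compatible. Moreover, $(P_Cx)(\omega)$ depends only on the values of $x$ at $\omega$ and at its partners, through the rule in Step 3 below.*

*Proof.* Lemma 3.3 gives the equivalence of (i) and (ii), together with the choice of $A$. Steps 1 and 2 show that (ii) implies (iii). Steps 3 to 5 prove the converse.

**Step 1: the cuts can be taken to be chamfers.** Assume (ii), and put $a=\inf C$ and $b=\sup C$. For a valid cut we have $a_\varepsilon+\rho\,((\varepsilon u_n)\circ\sigma)\le c$ for every $n$. Hence $a_\varepsilon\le\beta$. The set
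$$\{\beta<b_\varepsilon\}=\{c<b_\varepsilon+\rho\,(b_\varepsilon\circ\sigma)\}$$
is $\sigma$-invariant, and outside it the cut follows from $a\le x\le b$. Restricted to this set, the cut is a chamfer. By Lemma 3.5, countably many valid chamfers therefore determine $C$ inside $[a,b]$.

**Step 2: any two valid chamfers are compatible.** Suppose not. Then, on a set $G$ of positive measure, the points $\omega,\sigma_1\omega,\sigma_2\omega$ are distinct and $Z_1(\omega)\cap Z_2(\omega)\ne\emptyset$. Using a countable algebra that separates points, shrink $G$ so that $0<\mu(G)<\infty$ and $G,\sigma_1G,\sigma_2G$ are pairwise disjoint.

Apply Lemma 3.6, and multiply the last two coordinates by the signs $\varepsilon_1(\sigma_1\omega)$ and $\varepsilon_2(\sigma_2\omega)$. For almost every $\omega\in G$ this gives an admissible set $D\subset\ell_p^3$. With all functions evaluated at $\omega$, its first coordinate takes every value in $(a,b)$, and
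$$\varepsilon_it+y_i\le c_i\ \text{ on }D,\qquad\sup_Dy_i=c_i-\beta_i\qquad(i=1,2).$$
The open intervals $Z_1$, $Z_2$ and $(a,b)$ meet pairwise, so their intersection $T$ is nonempty. For $t\in T$,
$$\psi_i(t)\le c_i-\varepsilon_it<c_i-\beta_i=\sup_Dy_i.$$
This contradicts Lemma 3.7.

**Step 3: the rule.** Assume (iii). Discard a null set invariant under all the flips $\sigma_n$, so that the conditions of Definition 2.1 hold everywhere and one fixed element of $C$ satisfies all the inequalities everywhere. We may also arrange that $\rho_n(\omega)=\rho_m(\omega)$ whenever $\sigma_n\omega=\sigma_m\omega$.

Let $\omega'$ be a partner of $\omega$, and let $\rho$ be the corresponding weight at $\omega$. Let $Z(\omega,\omega')$ be the union of the zones $Z_n(\omega)$ with $\sigma_n\omega=\omega'$. These open sets are disjoint for different partners $\omega'$.

Let $D(\omega,\omega')$ be the set of values of $(x(\omega),\rho\,x(\omega'))$ allowed by the bounds $a,b$ and by the chamfers joining $\omega$ to $\omega'$. It is an octagon. Exchanging $\omega$ and $\omega'$ swaps its coordinates and dilates it by $1/\rho$.

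Given $x\in E$, say that two partners $\omega,\omega'$ are *matched* if
$$x(\omega)\in Z(\omega,\omega')\quad\text{and}\quad x(\omega')\in Z(\omega',\omega).$$
Each point is matched with at most one other. Define $z$ as follows.

- If $\omega$ is unmatched, $z(\omega)$ is the point of $[a(\omega),b(\omega)]$ nearest to $x(\omega)$.
- If $\omega,\omega'$ are matched, $(z(\omega),\rho\,z(\omega'))$ is the Euclidean projection of $(x(\omega),\rho\,x(\omega'))$ onto $D(\omega,\omega')$.

The matching and the constants of the octagons are obtained from countably many Borel functions. So $z$ is Borel, and the matching is a flip whose weight equals $\rho_n$ wherever it agrees with $\sigma_n$.

**Step 4: $z$ satisfies every chamfer.** Clearly $a\le z\le b$. Consider the $n$th chamfer at $\omega$ and $\omega'=\sigma_n\omega$. If these points are matched with each other, the inequality holds by construction. Otherwise, by symmetry, we may assume $x(\omega)\notin Z(\omega,\omega')$. By (2.6), it is enough to prove $z(\omega)\notin Z_n(\omega)$.

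Suppose that $z(\omega)\in Z_n(\omega)$. Since $x(\omega)\notin Z_n(\omega)$, this zone has a finite endpoint $t_0$, which is strictly closer to $x(\omega)$ than $z(\omega)$ is. By the definition of a chamfer, $a(\omega)\le t_0\le b(\omega)$. If $\omega$ is unmatched, this is already a contradiction.

If $\omega$ is matched with $\omega''\ne\omega'$, then the open set $Z(\omega,\omega'')$ is disjoint from $Z_n(\omega)$, so it does not contain $t_0$. By (2.6), replacing $z(\omega)$ by $t_0$ keeps the pair in $D(\omega,\omega'')$. This gives a closer point of the octagon, again a contradiction.

**Step 5: conclusion.** Let $u\in C$. At each unmatched point,
$$|x-z|\le|x-u|\quad\text{and}\quad|z-u|\le|x-u|.$$
By Lemma 3.8, the same inequalities hold on each matched pair in the $\ell_p^2$ norm of the weighted coordinates. Integrating with the help of (2.4), we obtain
$$\|x-z\|\le\|x-u\|,\qquad\|z-u\|\le\|x-u\|.$$
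Thus $z\in E$, and so $z\in C$ by Step 4. The first inequality gives $z=P_Cx$. The second is Lemma 2.1(b), so $C$ is admissible. □

**Remark 3.1.** The proof in [7] identifies the limit of (1.2) with the limit of the points $y_{1/\theta_n}(0)$ in the proof of Lemma 3.3. That limit is $P_C0$, so it is obtained by applying the rule of Step 3 to $x=0$.

The rule also yields a nonlinear version of Theorem BL.

**Corollary 3.1.** *Let $E$ be as in Theorem 3.4, and let $Q$ be a retraction of $E$ onto a subset $C$. The following are equivalent:*

(a) *$Q$ and $I-Q$ are nonexpansive;*

(b) *$C$ is a chamfered interval and $Q=P_C$;*

(c) *$2Q-I$ is nonexpansive.*

*In particular, if a metric projection $P_C$ onto a closed convex set is nonexpansive, then so are $I-P_C$ and $2P_C-I$.*

*Proof.* The triangle inequality shows that (c) implies (a). Under (a), $C$ is the fixed point set of a nonexpansive map on a strictly convex space, so it is closed and convex. Since $I-Q$ vanishes on $C$, we have $\|x-Qx\|\le\|x-u\|$ for $u\in C$. Hence $Q=P_C$, and Theorem 3.4 gives (b).

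Assume (b). Fix $x,d\in E$, and let $z_s=P_C(x+sd)$, $0\le s\le1$, be given by the rule. For each $\omega$, the matching at $\omega$ changes finitely many times as $s$ varies, and $s\mapsto z_s(\omega)$ has finitely many affine pieces.

On a piece where $\omega$ is unmatched, $\dot z_s(\omega)$ equals $0$ or $d(\omega)$. For a matched pair, apart from finitely many values of $s$, the vector $(\dot z_s(\omega),\rho\dot z_s(\omega'))$ is the orthogonal projection of $(d(\omega),\rho d(\omega'))$ onto $\{0\}$, an axis, a diagonal or $\mathbb R^2$. The reflection in each of these subspaces is an isometry of $\ell_p^2$. Fubini's theorem and (2.4) now give
$$\|2\dot z_s-d\|=\|d\|\quad\text{for almost every }s.$$
The curve $s\mapsto z_s$ is Lipschitz in the reflexive space $E$. It is therefore the integral of its derivative, which agrees almost everywhere with the pointwise derivative. Hence $\|2(z_1-z_0)-d\|\le\|d\|$, which is (c). □

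## 4. Applications to maximal monotone mappings and examples

Throughout this section, $E$ is as in Theorem 3.4, and $A:E\to E^*$ is maximal monotone with $J^{-1}A$ accretive and $C=A^{-1}(0)\ne\emptyset$.

### 4.1. Finite dimension

**Corollary 4.2.** *If $E=\ell_p^n$, then $C$ is a polyhedron defined by at most $4n$ inequalities, and $P_C$ is the Euclidean projection. The class of possible sets $C$ is the same for all $p\in(1,\infty)\setminus\{2\}$.*

*Proof.* All weights equal $1$, so Definition 2.1 and the rule do not involve $p$. The rule also minimizes the Euclidean distance on every matched pair and at every unmatched point, so it gives the Euclidean projection.

For a given pair of coordinates and given signs, only the strongest inequality matters. A coordinate with one partner occurs in at most four sign patterns. A coordinate with two partners has a fixed sign for each of them, since half-lines pointing in the same direction meet. So it also occurs in at most four patterns. This leaves at most $2n$ inequalities in addition to the $2n$ bounds. □

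For $n\ge3$, the compatibility test excludes several familiar sets. The line of constant vectors and the cone $\{x_1\le\dots\le x_n\}$ both satisfy $x_1\le x_2$ and $x_2\le x_3$, and both of these chamfers have zone $\mathbb R$ at the second coordinate. The simplex $\{x\ge0,\ \sum x_i\le1\}$ satisfies $x_1+x_2\le1$ and $x_1+x_3\le1$, and both have zone $(0,\infty)$ at the first coordinate. No maximal monotone mapping with one of these zero sets satisfies the hypothesis of Theorem CSD when $p\ne2$.

### 4.2. Nonatomic measures

**Corollary 4.3.** *Suppose that $\mu$ is nonatomic and that bounded subsets of $C$ are relatively compact. Then $A$ has exactly one zero. In particular, this holds if $C$ is compact or finite-dimensional.*

*Proof.* Suppose that $z$ and $z+w$ belong to $C$, with $w\ne0$. Each point has at most two partners. Using a countable algebra that separates points, we find $B\subset\{w\ne0\}$ of positive measure that contains no two partners. Put $y=P_C(z+w1_B)$.

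If $y=z$ on $B$, then $z$ is at least as close to $z+w1_B$ as $y$ is, so $y=z$. Then (2.3) gives $\int_B|w|^p\le0$, which is false. Hence $d\nu=|y-z|^p1_B\,d\mu$ is a nonzero finite nonatomic measure.

Choose sets $F_m\subset B$ with $\nu(F_m\triangle F_l)=\nu(B)/2$ for $m\ne l$, and put $y_m=P_C(z+w1_{F_m})$. By the last assertion of Theorem 3.4, $y_m=y$ on $F_m$ and $y_m=z$ on $B\setminus F_m$. Therefore
$$\|y_m-z\|\le\|w\|,\qquad\|y_m-y_l\|^p\ge\nu(B)/2\quad(m\ne l).$$
This contradicts the compactness assumption. □

### 4.3. A family with a sharp threshold

Let $\tau$ be an irrational rotation of the circle with Lebesgue measure. For $0\le\gamma<1$, put
$$C_\gamma=\{x\in L_p:\ 0\le x\le1,\ \ x-x\circ\tau\le\gamma\}.$$
This set contains the constants $0$ and $1$, so $\inf C_\gamma=0$ and $\sup C_\gamma=1$.

Cover the circle by finitely many arcs $F$ with $F\cap\tau F=\emptyset$. On each arc, the last constraint is a chamfer whose flip is $\tau$ on $F$ and $\tau^{-1}$ on $\tau F$. The zone at $\omega$ is $(\gamma,\infty)$ for the partner $\tau\omega$, and $(-\infty,1-\gamma)$ for the partner $\tau^{-1}\omega$. By Theorem 3.4, for $p\ne2$,
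$$C_\gamma\text{ is the zero set of such a mapping }A\iff\gamma\ge\tfrac12.$$
In that range the rule becomes
$$P_{C_\gamma}x=\operatorname{med}\Big(\operatorname{med}\big(0,\tfrac{x+x\circ\tau^{-1}-\gamma}{2},1-\gamma\big),\ \ x,\ \ \operatorname{med}\big(\gamma,\tfrac{x+x\circ\tau+\gamma}{2},1\big)\Big),$$
where $\operatorname{med}$ denotes the middle one of three numbers. Thus $A=J(I-P_{C_\gamma})$ is an explicit nonlocal mapping to which Theorem CSD applies. Although every point has only two partners, the chain of partners runs through its entire infinite orbit.
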